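# ONDA: A Three-Quarters Law for Asymmetric Communication in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total communication of a federated method is its uplink cost plus $\alpha$ times its downlink cost. For $n$ heterogeneous clients, dimension $d$ and condition number $\kappa$, compression reduces the uplink cost to $d\sqrt{\kappa/n}$, but the downlink term in the known accelerated bounds does not decrease with $n$. We determine the optimal dependence on $n$ and $\alpha$ when each link has its own unbiased compressors. Up to logarithms, the optimal total cost on quadratic problems in high dimension is
$$d+\frac{d\sqrt\kappa}{\sqrt n}+\alpha^{3/4}\,\frac{d\sqrt\kappa}{n^{1/4}}.$$
Thus the $d\sqrt\kappa$ barrier for symmetric links can be broken, but only by a factor $n^{1/4}$, and the downlink is free when $\alpha\le n^{-1/3}$. We obtain the corresponding law for every cohort size. Our algorithm, ONDA, attains it globally on quadratics and locally on twice continuously differentiable losses. The lower bound holds for linear-span methods with unlimited local training.

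## 1 Introduction

Training a model across many devices means moving vectors over slow links in both directions. The uplink is well understood. The compression errors of different clients average out at the server, and this divides the cost of accelerated gradient descent by $\sqrt n$ (He et al., 2023).

The downlink is less well understood. Condat et al. (2023) evaluate their algorithm TAMUNA by a weighted sum of the two costs. With $c$ active clients per round and weight $\alpha$ on the downlink, they obtain
$$\widetilde O\Big(\sqrt{d\kappa n/c}+\frac{dn}{c}+\frac{d\sqrt{n\kappa}}{c}+\sqrt\alpha\,d\sqrt{\kappa n/c}\Big).$$
When $\alpha=1$, the last term is at least $d\sqrt\kappa$, the cost of using no compression. Later methods that compress both directions also stop at $d\sqrt\kappa$, and Condat et al. (2026) consider an improvement unlikely.

We ask what the last term should be. In the model defined below, the answer is
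$$d\sqrt\kappa\,\min\Big(\alpha,\ \frac{(\alpha n)^{3/4}}{c}\Big).$$

### 1.1 Formalism

A server and $n\ge4$ clients seek the minimizer $x^\star$ of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.$$
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. No similarity between the $f_i$ is assumed. The problem is *quadratic* if $f_i(x)=\frac12x^\top A_ix-b_i^\top x$. Methods start at $0$. We write $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors.

A random map $\mathcal C$ belongs to $\mathbb U(\omega)$ if, for every $x$,
$$\mathbb E\,\mathcal C(x)=x,\qquad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2.$$
For example, rand-$K$ sends $K$ reals and has $1+\omega=d/K$.

### 1.2 The Communication Model

In each round, a fresh uniformly random cohort of $c$ clients is active. Each active client receives one vector compressed by a map in $\mathbb U(\omega_s)$, computes locally, and returns one vector compressed by a map in $\mathbb U(\omega)$. Different calls to the compressors use independent randomness, and a sender knows the message it has produced. The server may send one message to several clients, or a separate message to each.

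Following Condat et al. (2022, 2023), we count reals on a single link and set
$$\text{TotalCom}=\text{UpCom}+\alpha\cdot\text{DownCom},\qquad\alpha\in[0,1].$$
Charging messages as for rand-$K$, a method with $R$ rounds has
$$\text{TotalCom}=R\Big(\frac{d}{1+\omega}+\frac{\alpha d}{1+\omega_s}\Big).\tag{1}$$
This describes clients with separate links, rather than one shared broadcast medium.

For the lower bound we use the following class of methods on quadratic problems. Let $\mathcal V_0$ be the span of all messages so far, and $\mathcal V_i$ the span of those sent or received by client $i$. In a **linear-span method**:

- the server compresses vectors of $\mathcal V_0$, and its output lies in $\mathcal V_0$;
- client $i$ compresses vectors in the smallest $A_i$-invariant subspace containing $b_i$ and $\mathcal V_i$.

This allows any number of local gradient or proximal steps, as well as momentum, control variates and error feedback. The coefficients may depend on the whole past and even on the problem instance.

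## 2 Related Work

### 2.1 Uplink Compression

DIANA (Mishchenko et al., 2019) converges linearly by compressing differences to control variates. Its accelerated version ADIANA (Li et al., 2020; He et al., 2023) takes $\widetilde O(\sqrt\kappa+\omega+\omega\sqrt{\kappa/n})$ rounds. CompressedScaffnew and TAMUNA (Condat et al., 2022, 2023) obtain acceleration from local training and use anti-correlated masks. These methods leave the downlink uncompressed.

### 2.2 Bidirectional Compression

2Direction (Tyurin and Richtárik, 2023) and BiCoLoR (Condat et al., 2026) send the same compressed message to every client. Philippenko and Dieuleveut (2021) proposed independent downlink compression, without acceleration. Gruntkowska et al. (2024) showed that client-specific messages reduce total communication on nonconvex problems under a similarity assumption. See also Begunov and Tyurin (2026) for the stochastic setting.

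### 2.3 Lower Bounds

Arjevani and Shamir (2015) split Nesterov's quadratic chain between two groups of machines. Huang et al. (2022) and He et al. (2023) prove lower bounds for methods that must work with every compressor of a given variance. We use the same notion of optimality. For nonconvex functions, Gruntkowska et al. (2024) and Tyurin (2025) show that random sparsification of the downlink gives no polynomial gain in $n$.

**Table 1.** TotalCom under full participation, without logarithms or additive $\sqrt\kappa$ terms.

| Method | General $\alpha$ | $\alpha=1$ |
|---|---|---|
| Accelerated gradient descent | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| TAMUNA, BiCoLoR | $d+\sqrt{d\kappa}+d\sqrt{\kappa/n}+\sqrt\alpha\,d\sqrt\kappa$ | $d\sqrt\kappa$ |
| ADIANA with tuned rand-$K$ | $d+d\sqrt{\kappa/n}+\alpha d\sqrt\kappa$ | $d\sqrt\kappa$ |
| **ONDA** (quadratic or local) **and lower bound** | $d+d\sqrt{\kappa/n}+\alpha^{3/4}d\sqrt\kappa/n^{1/4}$ | $d+d\sqrt\kappa/n^{1/4}$ |

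## 3 Challenges and Contributions

### 3.1 The Two Compression Errors Interact

A client evaluates its gradient at a noisy point. This error is mostly harmless, because it appears in directions of high curvature. Uplink compression then spreads it into directions of low curvature, where acceleration amplifies it.

We compress both directions heavily only inside a preconditioner, which solves a system of condition number $a^2$. If each link carries about one full vector down and a fraction $\alpha$ of a vector up, the relative variance of this solver is of order $a^4/(\alpha n)$. So one vector's worth of downlink can replace $a\approx(\alpha n)^{1/4}$ accelerated steps. The downlink cost becomes $\alpha d\sqrt\kappa/a$, which explains the exponents.

### 3.2 Counting Nonzero Coordinates Is Not Enough

The usual lower bounds wait for a sparsifier to reveal the next coordinate of a chain. With many independent links, some client receives that coordinate almost immediately. We instead track how much of each coordinate can be separated from noise.

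Each link of our chain has strength $\lambda$, and is hidden as a small tilt of a high-curvature direction. Two clients hold opposite tilts, and every pair has its own direction. The signal is attenuated by $\sqrt\lambda$ when it enters a client and again when it leaves, while the noise is not attenuated. Local training cannot separate the two, because they lie in the same eigenspace of the client's Hessian.

### 3.3 Scope

The lower bound does not cover arbitrary bit encodings, or deliberately correlated masks such as those of TAMUNA. For non-quadratic losses, the upper bound is local.

## 4 Proposed Algorithm ONDA

Assume $\omega_s\le\omega$. Rescale so that $L=1$, and put $A_i=\nabla^2f_i(0)$ and $A=\frac1n\sum_iA_i$. Define
$$w=(1+\omega)\frac nc,\qquad w_s=(1+\omega_s)\frac nc,\qquad\delta=10^{-4}\kappa^{-3}.$$
For $1\le a\le\sqrt\kappa$, let $\nu_a=a^{-2}-\mu$ and $M_a=A+\nu_aI$. The spectrum of $M_a$ lies in $[a^{-2},2]$, and $M_{\sqrt\kappa}=A$.

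We use three ways of transmitting vectors $y_i$ on all uplinks in parallel.

- $\mathrm{Up}_1(y_i)$ takes one round. It equals $\frac nc\mathcal C(y_i)$ if client $i$ is active, and $0$ otherwise.
- $\mathrm{Up}_\ell$ is the average of $\ell$ repetitions of $\mathrm{Up}_1$.
- $\mathrm{Up}_\star$ starts from $\hat y_i=0$ and repeats $\hat y_i\leftarrow\hat y_i+w^{-1}\mathrm{Up}_1(y_i-\hat y_i)$ for $\lceil w\ln(w/\delta)\rceil$ rounds. It returns $\hat y_i+\mathrm{Up}_1(y_i-\hat y_i)$.

The operations $\mathrm{Down}_\ell$ and $\mathrm{Down}_\star$ are defined in the same way with $w_s$, using a separate compressor call for each client. Idle clients postpone all work until their next activation.

> **Algorithm 1: $\mathrm{Wave}_a(r)$**
>
> Let $N=\lceil4a\rceil$, and let $\ell$ be the least positive integer such that
> $$\beta:=\frac{8Nw}{\ell n}+\frac{8N^2ww_s}{\ell^2n}+\frac{4N^3w_s}{\ell n}\le\frac1{65}.$$
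> Set $x^0=v^0=x_i^0=0$. For $s=0,\dots,N-1$:
> 1. $g^s=\frac1n\sum_i\mathrm{Up}_\ell(A_ix_i^s)+\nu_ax^s-r$
> 2. $v^{s+1}=v^s-g^s$ and $x^{s+1}=x^s+v^{s+1}$
> 3. $x_i^{s+1}=x_i^s+\mathrm{Down}_\ell(v^{s+1})$
>
> Return $\frac1N\sum_{s=0}^{N-1}x^s$.

> **Algorithm 2: $\mathrm{Boost}[\mathcal S,a,b,\varepsilon,\mathrm{Up}](r)$**
>
> Let $\theta=a/b$, $\tau=\theta/10$ and $x=z=0$. Repeat $\lceil2\tau^{-1}\ln(4/\varepsilon)\rceil$ times:
> 1. $y=(x+\tau z)/(1+\tau)$ and $y_i=\mathrm{Down}_\star(y)$
> 2. $g=\frac1n\sum_i\mathrm{Up}(A_iy_i)+\nu_by-r$ and $p=\mathcal S(g)$
> 3. $x\leftarrow y-p/5$ and $z\leftarrow(1-\tau)z+\tau y-p/(5\theta)$
>
> Return $x$.

> **Algorithm 3: ONDA**
>
> Input: a ball $\mathcal B$ centered at $0$, possibly $\mathbb R^d$. Define
> $$\bar a=(nw_s/w)^{1/4},\quad a_1=\min\big(\sqrt\kappa,\max(1,\bar a)\big),\quad a_2=\min(\sqrt\kappa,\sqrt n),$$
> $$\mathcal S_1=\mathrm{Wave}_{a_1},\qquad\mathcal S_2=\mathrm{Boost}\big[\mathcal S_1,a_1,a_2,\tfrac14,\mathrm{Up}_{\lceil160a_1a_2w/n\rceil}\big],$$
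> $$\mathcal S_3=\mathrm{Boost}\big[\mathcal S_2,a_2,\sqrt\kappa,\tfrac1{100\kappa},\mathrm{Up}_\star\big].$$
> Set $x^0=x_i^0=h_i^0=0$. For stages $t=0,1,\dots$:
> 1. $x_i^{t+1}=x_i^t+\mathrm{Down}_\star(x^t-x_i^t)$
> 2. $h_i^{t+1}=h_i^t+\mathrm{Up}_\star(\nabla f_i(x_i^{t+1})-h_i^t)$
> 3. $x^{t+1}=\mathrm{proj}_{\mathcal B}\big(x^t-\mathcal S_3(\frac1n\sum_ih_i^{t+1})\big)$

Several components are classical. Wave is a Chebyshev recurrence, and the shifts are those of Catalyst (Lin et al., 2015). Boost is Nesterov's method under multiplicative noise (Vaswani et al., 2019). Repeated compression of a residual appears in Huang et al. (2022), and the $h_i$ are control variates as in DIANA.

The round complexity is governed by
$$\mathcal T=\sqrt\kappa+w+w\sqrt{\frac\kappa n}+\frac{w^{1/4}w_s^{3/4}\sqrt\kappa}{n^{1/4}}.\tag{2}$$

**Theorem 1 (linear convergence).** *Suppose that the $f_i$ are twice continuously differentiable, that $x^\star\in\mathcal B$, and that $\|\nabla^2f(x)-A\|\le\mu/10$ on $\mathcal B$. For quadratics, take $\mathcal B=\mathbb R^d$. Define*
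$$\Psi^t=\|x^t-x^\star\|^2+\frac1{10n}\sum_{i=1}^n\Big(\|x_i^t-x^\star\|^2+\|h_i^t-\nabla f_i(x^\star)\|^2\Big).$$
*For any compressors in $\mathbb U(\omega)$ and $\mathbb U(\omega_s)$, ONDA satisfies $\mathbb E\Psi^t\le2^{-t}\Psi^0$, and each stage takes $O(\mathcal T\log^2(2\kappa w))$ rounds. If $\omega_s=0$, a simpler variant achieves this without the last term of (2).*

For any twice continuously differentiable losses, the hypothesis holds once the starting point is close enough to $x^\star$.

### 4.1 A Matching Lower Bound

Consider the compressor
$$\mathcal G_\omega(x)=x+\sqrt\omega\,\|x\|\,\xi,\qquad\xi\sim\mathcal N(0,I_d/d).$$
It belongs to $\mathbb U(\omega)$, is isotropic, and does not depend on the problem.

**Theorem 2 (lower bound).** *Let $1\le\omega_s\le\omega$, $\epsilon\le10^{-10}$ and $d\ge Cn^3\kappa\mathcal T\ln^3(1/\epsilon)$. Suppose that a linear-span method, run for $R$ rounds with the compressors $\mathcal G_\omega$ and $\mathcal G_{\omega_s}$, returns $x$ with $\mathbb E\|x-x^\star\|^2\le\epsilon\|x^\star\|^2$ on every quadratic problem. Then*
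$$R=\Omega\big(\mathcal T\ln(1/\epsilon)\big).$$
*If $0\le\omega_s<1\le\omega$, the same holds without the last term of (2).*

The hard instances have $\Psi^0=O(n)\|x^\star\|^2$, so Theorems 1 and 2 match up to logarithms. ONDA uses no local training. Hence local training cannot improve the minimax rate on quadratics in this model by more than logarithmic factors.

### 4.2 Communication Complexities

Define
$$\mathcal K=\frac nc+\frac{\sqrt{n\kappa}}c+\sqrt\kappa\,\min\Big(\alpha,\frac{(\alpha n)^{3/4}}c\Big).$$

**Theorem 3 (the three-quarters law).** *Under the conditions of Theorem 1, ONDA with suitable rand-$K$ compressors has TotalCom $\widetilde O(d\mathcal K+\sqrt\kappa)$.*

*Conversely, fix any $\omega,\omega_s\ge0$ and $\epsilon\le10^{-10}$, and let $d$ be sufficiently large. A linear-span method that reaches the accuracy of Theorem 2 on all quadratics, for all compressors in $\mathbb U(\omega)$ and $\mathbb U(\omega_s)$, has TotalCom $\Omega(d\mathcal K)$.*

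**Corollary 4 (dependence on $\alpha$).** *Let $c=n\le\kappa$. Up to logarithms, the optimal TotalCom is $d\sqrt{\kappa/n}$ for $\alpha\le n^{-1/3}$, and $\alpha^{3/4}d\sqrt\kappa/n^{1/4}$ for $\alpha\ge n^{-1/3}$.*

**Corollary 5 (dependence on the cohort).** *Let $\alpha=1$ and $\kappa\ge n$. Up to logarithms, the optimal TotalCom is*
$$\begin{cases}d\sqrt{n\kappa}/c,&c\le n^{1/2},\\ d\sqrt\kappa,&n^{1/2}\le c\le n^{3/4},\\ d\sqrt\kappa\,n^{3/4}/c,&c\ge n^{3/4}.\end{cases}$$

## 5 Conclusion

With independent compression on each link, adding clients reduces the cost of the downlink even under arbitrary heterogeneity. On symmetric links the optimal gain is $n^{1/4}$, compared with $n^{1/2}$ when only the uplink is charged. We leave open whether correlated masks or nonlinear encodings can do better, and whether the same law holds globally for all smooth strongly convex losses.

# Appendix

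## A Proof of Theorem 1

### A.1 Transmissions

Given its inputs $y_i$, each transmission returns unbiased estimates $\hat y_i$. For any fixed matrices with $\|T_i\|\le1$, they satisfy
$$\mathbb E\|\hat y_i-y_i\|^2\le\sigma\|y_i\|^2,\qquad\mathbb E\Big\|\frac1n\sum_iT_i(\hat y_i-y_i)\Big\|^2\le\frac\sigma n\cdot\frac1n\sum_i\|y_i\|^2.\tag{3}$$
Here $\sigma=w/\ell$ for $\mathrm{Up}_\ell$, $\sigma=w_s/\ell$ for $\mathrm{Down}_\ell$, and $\sigma=\delta$ for the starred operations.

Indeed, the relative variance of $\mathrm{Up}_1$ is at most $w-1$. In the second inequality, compression contributes $\omega/c$ and sampling contributes at most $1/c$, and these sum to $w/n$. Averaging divides both variances by $\ell$.

Each preliminary step of $\mathrm{Up}_\star$ multiplies the mean squared residual by at most
$$(1-1/w)^2+(w-1)/w^2=1-1/w.$$
These steps reduce it by a factor $\delta/w$, and we apply (3) conditionally to the final step. The downlink is identical.

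We will also use $\frac1n\sum_iA_i^2\preceq A\preceq M_a$.

### A.2 The Wave Solver

Call $\mathcal S$ an **$(a,\varepsilon)$-solver** if $\mathbb E\,\mathcal S(r)=Qr$ for a fixed polynomial $Q$ in $A$, and
$$\mathbb E\|\mathcal S(r)-M_a^{-1}r\|_{M_a}^2\le\varepsilon\|r\|_{M_a^{-1}}^2\qquad\text{for every }r.$$

**Lemma 6.** *$\mathrm{Wave}_a$ is an $(a,\frac14)$-solver.*

*Proof.* Write $M=M_a$ and $\mathcal E=\|r\|_{M^{-1}}^2$. Write each eigenvalue of $M$ as $4\sin^2(\vartheta/2)$. Since $M\preceq2I$, we have $\cos^2(\vartheta/2)\ge\frac12$.

The means of the iterates follow the noiseless recurrence, so they are polynomials in $A$ applied to $r$. On each eigenspace,
$$\mathbb Ex^s-M^{-1}r=-\frac{\cos((s+\frac12)\vartheta)}{\cos(\vartheta/2)}M^{-1}r.$$
Hence $\|\mathbb Ex^s\|_M^2\le6\mathcal E$ and $\|\mathbb Ev^s\|^2\le2\mathcal E$. The average of the displayed fraction over $s<N$ is $\sin(N\vartheta)/(N\sin\vartheta)$. Its square is at most $2a^2/N^2\le\frac18$. So the squared bias of the output is at most $\mathcal E/8$.

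For the variance, use the norm $\|(x,v)\|^2=\|x\|_M^2+\|v\|^2$, and let $V=\max_s\mathbb E\|(x^s,v^s)\|^2$. Adding $\eta$ to $g^s$ changes $(x^{s+j},v^{s+j})$ on each eigenspace by
$$-\Big(\frac{\sin(j\vartheta)}{\sin\vartheta}\,\eta,\ \frac{\cos((j-\frac12)\vartheta)}{\cos(\vartheta/2)}\,\eta\Big).$$
This change has norm at most $2\|\eta\|$.

There are two kinds of errors.

- The downlink in one iteration creates the error $\frac1n\sum_iA_i(\mathrm{Down}_\ell(v)-v)$. By (3), its second moment is at most $w_sV/(\ell n)$. It enters at most $N$ later gradients, so its effect is amplified by at most $2N$.
- An uplink error enters one gradient. Since $\mathbb E\|x_i^s-x^s\|^2\le Nw_sV/\ell$, its second moment is at most $\frac w{\ell n}\cdot2V(1+Nw_s/\ell)$.

In chronological order these errors are martingale differences, and they act through deterministic linear maps. Their variances therefore add, and each $(x^s,v^s)$ has variance at most
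$$N\cdot4N^2\frac{w_sV}{\ell n}+N\cdot4\cdot\frac{2wV}{\ell n}\Big(1+\frac{Nw_s}\ell\Big)=\beta V.$$
Thus $V\le8\mathcal E+\beta V$, and $\beta\le1/65$ gives $\beta V\le\mathcal E/8$. By convexity this also bounds the variance of the output. Adding the squared bias proves the lemma. ∎

### A.3 Boosting a Solver

**Lemma 7.** *Let $1\le a\le b\le\sqrt\kappa$ and $\varepsilon\le\frac14$. Let $\mathcal S$ be an $(a,\frac14)$-solver, and suppose that $\mathrm{Up}$ satisfies (3) with*
$$\kappa\delta+\frac{2\sigma}n\le\frac\varepsilon{10ab}.\tag{4}$$
*Then $\mathrm{Boost}[\mathcal S,a,b,\varepsilon,\mathrm{Up}]$ is a $(b,\varepsilon)$-solver.*

*Proof.* Put $u=M_b^{-1}r$, $\mathcal E=\|u\|_{M_b}^2$ and $F(x)=\frac12\|x-u\|_{M_b}^2$. Let $Q$ be the mean operator of $\mathcal S$. Jensen's inequality gives $\frac12M_a^{-1}\preceq Q\preceq\frac32M_a^{-1}$. Also $\theta^2M_a\preceq M_b\preceq M_a$. Therefore $F$ is $\gamma$-strongly convex in the norm of $B=Q^{-1}$, where $\gamma=\theta^2/2$.

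Condition on the state at the start of an iteration. The vector $g$ is an unbiased estimate of $\nabla F(y)$. Using (3), (4) and $\|y\|^2\le\kappa\|y\|_{M_b}^2$, we get
$$\varsigma^2:=\mathbb E\|g-\nabla F(y)\|_{M_a^{-1}}^2\le a^2\Big(\kappa\delta+\frac{2\sigma}n\Big)\|y\|_{M_b}^2\le\varepsilon\tau\|y\|_{M_b}^2.$$
Moreover $\mathbb Ep=Q\nabla F(y)$, and Minkowski's inequality gives
$$\mathbb E\|p\|_{M_a}^2\le\tfrac94\mathbb E\|g\|_{M_a^{-1}}^2\le\tfrac92\|\nabla F(y)\|_Q^2+\tfrac94\varsigma^2.\tag{5}$$

Let $W=F(x)+\frac\gamma2\|z-u\|_B^2$. We have $\tau(z-y)=y-x$ and $1/(5\theta)=\tau/\gamma$. Expanding the update of $z$ gives
$$\begin{aligned}\tfrac\gamma2\mathbb E\|z^+-u\|_B^2\le{}&\tfrac\gamma2\big((1-\tau)\|z-u\|_B^2+\tau\|y-u\|_B^2\big)-\tau\langle\nabla F(y),y-u\rangle\\&-(1-\tau)\langle\nabla F(y),y-x\rangle+\tfrac1{50}\mathbb E\|p\|_{M_a}^2\\\le{}&(1-\tau)W-F(y)+\tfrac1{50}\mathbb E\|p\|_{M_a}^2.\end{aligned}$$
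The last step uses strong convexity between $y$ and $u$, and convexity between $y$ and $x$. The update of $x$ gives
$$\mathbb EF(x^+)\le F(y)-\tfrac15\|\nabla F(y)\|_Q^2+\tfrac1{50}\mathbb E\|p\|_{M_a}^2.$$
Adding these inequalities and using (5) yields $\mathbb EW^+\le(1-\tau)W+0.09\,\varsigma^2$.

Next, $\|y-u\|_{M_b}^2\le4F(x)+3\tau^2\|z-u\|_B^2\le4W$. So $\|y\|_{M_b}^2\le2\mathcal E+8W$, and
$$\mathbb EW^+\le(1-0.8\tau)W+0.18\,\varepsilon\tau\mathcal E.$$
Initially $W\le\mathcal E$. At termination, $\mathbb EW\le(0.25+0.225)\varepsilon\mathcal E$, and hence $\mathbb E\|x-u\|_{M_b}^2\le\varepsilon\mathcal E$. By linearity, the mean output is a polynomial in $A$ applied to $r$. ∎

Condition (4) holds for both calls in Algorithm 3.

- For $\mathcal S_2$, each term on the left is at most $1/(80a_1a_2)$.
- For $\mathcal S_3$, the left side is at most $3\cdot10^{-4}\kappa^{-2}$ and the right side is at least $10^{-3}\kappa^{-2}$.

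Passing to the Euclidean norm, we conclude that
$$\mathbb E\|\mathcal S_3(r)-A^{-1}r\|^2\le\tfrac1{100}\|A^{-1}r\|^2.\tag{6}$$

### A.4 The Outer Loop

At the start of a stage, define
$$e_1=\mathbb E\|x-x^\star\|^2,\quad e_2=\frac1n\sum_i\mathbb E\|x_i-x^\star\|^2,\quad e_3=\frac1n\sum_i\mathbb E\|h_i-\nabla f_i(x^\star)\|^2,$$
and let $e=e_1+e_2+e_3$. By (3), the average variances of steps 1 and 2 are at most $2\delta e$ and $4\delta e$. With $\bar h=\frac1n\sum_ih_i^+$, unbiasedness and smoothness give
$$e_2^+\le e_1+2\delta e,\qquad e_3^+\le e_1+6\delta e,\qquad\mathbb E\|\bar h-\nabla f(x)\|^2\le6\delta e.$$
The assumption on the Hessian then implies
$$\big(\mathbb E\|x-x^\star-A^{-1}\bar h\|^2\big)^{1/2}\le0.1\sqrt{e_1}+0.025\sqrt e.$$
By (6) and nonexpansiveness of the projection, $\sqrt{e_1^+}\le0.21\sqrt{e_1}+0.03\sqrt e$. Since $e\le10\,\mathbb E\Psi$,
$$\mathbb E\Psi^+\le0.29e_1+0.003e\le\tfrac12\mathbb E\Psi.$$

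### A.5 The Number of Rounds

Put $\Lambda=\log(2\kappa w)$. In $\mathcal S_1$,
$$\ell=O\Big(1+\frac{a_1w}n+a_1\sqrt{\frac{ww_s}n}+\frac{a_1^3w_s}n\Big)=O\Big(1+\frac w{\sqrt n}+\frac{w_s}{\bar a}\Big).$$
The second equality uses $a_1\le\bar a\le n^{1/4}$ if $\bar a\ge1$, and $a_1=1$ otherwise.

A call to $\mathcal S_2$ makes $O(a_2/a_1)$ iterations, each taking $O(a_1\ell+w_s\Lambda+a_1a_2w/n)$ rounds. A call to $\mathcal S_3$ makes $O(\Lambda\sqrt\kappa/a_2)$ iterations, each taking one call to $\mathcal S_2$ and $O(w\Lambda)$ further rounds. A stage therefore takes
$$O\Big(\Lambda^2\sqrt\kappa\Big(\ell+\frac{w_s}{a_1}+\frac w{\sqrt n}+\frac w{a_2}\Big)\Big)=O(\Lambda^2\mathcal T)$$
rounds, because $a_1\ge\min(\sqrt\kappa,\bar a)$ and $w_s/\bar a=w^{1/4}w_s^{3/4}n^{-1/4}$.

If $\omega_s=0$, take $a_1=1$ and $\mathcal S_1(r)=\frac23r$, which is a $(1,\frac14)$-solver. In Boost, send $y$ exactly to each cohort at the start of its uplink round. This removes the terms involving $\ell$ and $w_s$. ∎

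## B Proof of Theorem 2

We may assume $R\le\mathcal T\ln(1/\epsilon)$. Put $p=c/n$. The proof bounds the growth of signal-to-noise ratios. The general strategy of bounding the growth of an overlap also appears in Simchowitz et al. (2018).

### B.1 The Instance

Fix an integer $1\le m\le n/4$ and a number $\lambda\in(0,1]$. Set
$$\chi=(\kappa-1)\frac{2m\lambda}{n(1+2\lambda)},\qquad k_0=\Big\lfloor\tfrac14\sqrt\chi\,\ln(1/\epsilon)\Big\rfloor.$$
Let $\mathbb R^D$ have the orthonormal basis consisting of $v_0,\dots,v_{2k_0}$ and $u_{k,j}$, for $1\le k\le2k_0$ and $1\le j\le m$. We say that $v_k$ and $u_{k,j}$ have *level* $k$.

Choose $4m$ *special* clients, labelled by a parity, an index $j\le m$ and a sign. A special client $i$ holds every $k\in\{1,\dots,2k_0\}$ of its parity. For such $k$, define
$$q_{i,k}=\frac{u_{k,j}\pm\sqrt\lambda\,(v_{k-1}-v_k)}{\sqrt{1+2\lambda}},\qquad\mathsf P_i=\sum_kq_{i,k}q_{i,k}^\top.$$
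The vectors held by one client are orthonormal, so $\mathsf P_i$ is an orthogonal projector.

Let $d'=\lfloor d/(3D)\rfloor$. Write $x\in\mathbb R^d$ as $(X,x_{\mathsf F},x_{\mathsf N})$, where $X\in\mathbb R^{D\times d'}$, $x_{\mathsf F}\in\mathbb R^{Dd'}$, and $x_{\mathsf N}$ contains the remaining coordinates. For special clients put
$$P_ix=(\mathsf P_iX,\ x_{\mathsf F},\ 0),$$
and for all other clients put $P_i=0$. Let $A_i=\mu I+(L-\mu)P_i$.

One special client of even parity, the *source*, has $b_i=(v_0\mathbf e_1^\top,0,0)$. Note that $P_ib_i=0$ for this client. All other $b_i$ are zero.

When the Hessians are averaged, the opposite signs cancel the cross terms between the $u$'s and the $v$'s. Hence $x^\star=(\sum_kz_kv_k\mathbf e_1^\top,0,0)$. Here $(I+\chi\Delta)z$ is a positive multiple of $(1,0,\dots,0)$, where $\Delta$ is the Laplacian of the path.

If $k_0\ge1$, then $z_k$ is proportional to $\cosh((2k_0+\frac12-k)\vartheta)$, where $2\cosh\vartheta=2+1/\chi$. In particular $\vartheta\le\chi^{-1/2}$ and $e^{-\vartheta}z_k\le z_{k+1}\le z_k$. Consequently
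$$\sum_{k\ge k_0}z_k^2\ge\tfrac12e^{-2\vartheta k_0}\|x^\star\|^2\ge\tfrac12\sqrt\epsilon\,\|x^\star\|^2.\tag{7}$$
The resulting bound also holds when $k_0=0$.

### B.2 The Compression Noise

There are at most $\bar s=2cR$ messages. Draw their noise vectors $\xi_s=(\Xi_s,\xi_{s,\mathsf F},\xi_{s,\mathsf N})$ in advance. The assumption on $d$ gives $d\ge CD^2\bar s$. With probability at least $3/4$, the following both hold.

1. For $E\in\{\mathsf F,\mathsf N\}$ and all $t\in\mathbb R^{\bar s}$, we have $\|\sum_st_s\xi_{s,E}\|\ge\frac12\|t\|$.
2. There is $\mathbf e\in\mathbb R^{d'}$ with $\langle\mathbf e,\mathbf e_1\rangle=1$, $\|\mathbf e\|^2\le2$, and $\Xi_s\mathbf e=0$ for every $s$.

For the first claim, both blocks have dimension $d_E\ge0.3d$. A $d_E\times\bar s$ standard Gaussian matrix has least singular value at least $\sqrt{d_E}-\sqrt{\bar s}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=3$.

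For the second claim, let $\Pi$ project onto the common kernel of the $\Xi_s$. By rotation invariance, $\mathbb E(1-\|\Pi\mathbf e_1\|^2)=D\bar s/d'\le1/20$. By Markov's inequality, $\mathbf e=\Pi\mathbf e_1/\|\Pi\mathbf e_1\|^2$ works with probability at least $0.9$.

Call the noise *good* if both claims hold. The cohorts are independent of the noise.

For good noise, identify $g\in\mathbb R^D$ with the functional $g(x)=g^\top X\mathbf e$. Then $g(\xi_s)=0$ and $g(P_ix)=(\mathsf P_ig)(x)$. For an orthonormal family, $\sum_gg(x)^2\le2\|x\|^2$.

Each $P_i$ acts as a scalar on each of the blocks $\mathsf F$ and $\mathsf N$. So, for every vector $x$ generated by the method, $x_E$ is a linear combination of the $\xi_{s,E}$ already used. Denote its coefficient vector by $\phi^E(x)$. The first claim gives
$$\|\phi^E(x)\|\le2\|x_E\|.\tag{8}$$

For a subspace $\mathcal V$ of such vectors, define its **signal-to-noise ratio** $S^E(g,\mathcal V)$ as the least $S\ge0$ such that
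$$g(x)^2\le S\,\|\phi^E(x)\|^2\qquad\text{for all }x\in\mathcal V.$$
Initially all the spaces $\mathcal V_0,\mathcal V_i$ are zero, and so are their ratios.

**Lemma 8.** *Let $S=S^E(g,\mathcal V)$. Add to $\mathcal V$ a new message $y+\sqrt{\omega'}\|y\|\xi_s$, where $y\ne0$ and $\omega'>0$.*

*(a) The ratio increases by at most $\big(2g(y)^2/\|y\|^2+8S\big)/\omega'$.*

*(b) If some $x\in\mathcal V$ has $x_E=y_E$, the ratio increases by at most $g(y-x)^2/(\omega'\|y\|^2)$.*

*Proof.* There is a vector $\zeta$, supported on the earlier indices, such that $\|\zeta\|^2=S$ and $g=\langle\zeta,\phi^E(\cdot)\rangle$ on $\mathcal V$. This identity extends to the new message if we set
$$\zeta_s=\frac{g(y)-\langle\zeta,\phi^E(y)\rangle}{\sqrt{\omega'}\,\|y\|}.$$
So the ratio increases by at most $\zeta_s^2$. Part (a) follows from (8). In part (b), $\langle\zeta,\phi^E(y)\rangle=g(x)$. ∎

By part (b), the ratios of $\mathcal V_0$ do not increase on downlink messages, or on uplink messages from non-special clients. The same is clear for exact downlink messages.

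A special client compresses a vector of the form
$$y=tb_i+(I-P_i)x'+P_ix'',\qquad t\in\mathbb R,\quad x',x''\in\mathcal V_i.\tag{9}$$
Since $y_{\mathsf N}=x'_{\mathsf N}$ and $y_{\mathsf F}=x''_{\mathsf F}$, inequality (8) gives
$$\|\phi^{\mathsf N}(x')\|\le2\|y\|,\qquad\|\phi^{\mathsf F}(x'')\|\le2\|y\|.\tag{10}$$
This holds however many local steps the client takes.

### B.3 What Success Requires

With probability at least $1/2$, the noise is good and the output satisfies $\|x-x^\star\|^2\le4\epsilon\|x^\star\|^2$. On this event, (7) and (8) give
$$\sum_{k\ge k_0}v_k(x)^2\ge\Big(\frac{\epsilon^{1/4}}{\sqrt2}-\sqrt{8\epsilon}\Big)^2\|x^\star\|^2\ge\frac{\sqrt\epsilon}4\|x^\star\|^2,\qquad\|\phi^{\mathsf N}(x)\|^2\le16\epsilon\|x^\star\|^2.\tag{11}$$
Define
$$Z_k=S^{\mathsf N}(v_k,\mathcal V_0),\qquad\mathcal Z=1+\sum_k2^kZ_k.$$
By (11), the final value of $\mathcal Z$ is at least $2^{k_0}/(64\sqrt\epsilon)$ on this event. Since $\epsilon\le10^{-10}$,
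$$\ln\mathbb E\big[\mathcal Z\,\mathbf 1_{\rm good}\big]\ge\tfrac16(1+\sqrt\chi)\ln(1/\epsilon).\tag{12}$$
We now condition on good noise and bound the growth of $\mathcal Z$.

### B.4 The Two-Way Term

Suppose $\omega_s\ge1$. If $\omega>n\omega_s$, the last term of (2) is dominated by the third, which is treated in Section B.5. Otherwise choose
$$m=\lfloor n/4\rfloor,\qquad\lambda=\sqrt{\frac\omega{n\omega_s}}.$$
Then $\chi\ge(\kappa-1)\lambda/12$. For a special client $i$ with index $j$, and for each $k$ that it holds, define
$$U_{k,j}=S^{\mathsf N}(u_{k,j},\mathcal V_0),\qquad H_{i,k}=\max_ES^E(q_{i,k},\mathcal V_i).$$
Let $G_{i,k}$ be the value of $H_{i,k}+U_{k,j}+\lambda(Z_{k-1}+Z_k)$ at the start of the round.

*Downlink.* For $y\in\mathcal V_0$, the Cauchy–Schwarz inequality and (8) give
$$q_{i,k}(y)^2\le12(U_{k,j}+\lambda Z_{k-1}+\lambda Z_k)\|y\|^2.$$
By Lemma 8(a), receiving a message increases $H_{i,k}$ by at most $24G_{i,k}/\omega_s$. Afterwards $H_{i,k}\le25G_{i,k}$.

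*Uplink.* Write the client's vector as in (9). By (10), both $q_{i,k}(x')^2$ and $q_{i,k}(x'')^2$ are at most $4H_{i,k}\|y\|^2$. Since $q_{i,k}(y)=q_{i,k}(x'')$, Lemma 8(a) shows that $H_{i,k}$ increases by at most $16H_{i,k}/\omega$.

For the server, apply Lemma 8(b) with $E=\mathsf N$ and $x=x'$. Let $g$ be a basis vector with $g(b_i)=0$. Then
$$g(y-x')=\sum_k\langle g,q_{i,k}\rangle\,q_{i,k}(x''-x'),$$
and at most one summand is nonzero. Therefore, for each $k$ held by $i$:

- $U_{k,j}$ increases by at most $16H_{i,k}/\omega$;
- $Z_{k-1}$ and $Z_k$ increase by at most $16\lambda H_{i,k}/\omega$.

The only remaining case is $g=v_0$ for the source. Process its uplink first. By Lemma 8(a), it increases $Z_0$ by at most $(4+8Z_0)/\omega$.

*The potential.* Summing over special clients and the indices they hold, put
$$\mathcal H=\sum_{i,k}2^k(H_{i,k}+U_{k,j}),\qquad\Phi=\mathcal Z+\frac{\mathcal H}{n\lambda}.$$
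Then $\sum_{i,k}2^kG_{i,k}\le\mathcal H+3n\lambda\mathcal Z\le3n\lambda\Phi$. Each client is active with probability $p$, and $\omega\ge\omega_s$. So the conditional expected increments in one round satisfy
$$\mathbb E[\mathcal H^+-\mathcal H]\le\frac{Cp}{\omega_s}\,n\lambda\Phi,\qquad\mathbb E[\mathcal Z^+-\mathcal Z]\le\frac{Cp}\omega(n\lambda^2+1)\Phi.$$
Since $n\lambda^2=\omega/\omega_s$, we obtain $\mathbb E\Phi^+\le(1+Cp/\omega_s)\Phi$. Initially $\Phi=1$. Comparing with (12) yields
$$R=\Omega\Big(\frac{\omega_s}p\sqrt{\kappa\lambda}\,\ln\frac1\epsilon\Big)=\Omega\Big(\frac{w^{1/4}w_s^{3/4}\sqrt\kappa}{n^{1/4}}\ln\frac1\epsilon\Big).$$

### B.5 The Other Terms

Take $m=1$ and $\lambda=1$, so that $\chi=2(\kappa-1)/(3n)$. Summing over the basis vectors of $\mathbb R^D$, define
$$\Phi=1+\sum_g2^{\mathrm{level}(g)}\max_ES^E(g,\mathcal V_0)\ \ge\ \mathcal Z.$$
Only the uplinks of the four special clients can increase $\Phi$. For $y$ as in (9) and $g(b_i)=0$,
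$$g(y)=\big((I-\mathsf P_i)g\big)(x')+(\mathsf P_ig)(x'').$$
Each term involves at most three basis vectors, with bounded coefficients and with levels within one of the level of $g$. In the remaining case, $v_0(y)^2\le2\|y\|^2$. So (10) gives
$$\sum_g2^{\mathrm{level}(g)}g(y)^2\le C\Phi\|y\|^2.$$
By Lemma 8(a), each such uplink multiplies $\Phi$ by at most $1+C/\omega$. Since $\omega\ge1$, a round gives $\mathbb E\Phi^+\le(1+Cp/\omega)\Phi$. By (12),
$$R=\Omega\big(w(1+\sqrt{\kappa/n})\ln(1/\epsilon)\big).\tag{13}$$

Finally, consider the highest level of a basis functional that is nonzero on $\mathcal V_0$, taken to be $-1$ if there is none. By (9), it rises by at most one per round, and only when a special client is active. By (11), success requires at least $k_0+1$ such rounds. Taking $m=\lfloor n/4\rfloor$ and $\lambda=1$ gives $R=\Omega(\sqrt{\kappa-1}\,\ln(1/\epsilon))$. Together with (13), this gives the first three terms of (2). This subsection does not use $\omega_s\ge1$. ∎

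## C Proof of Theorem 3

**Upper bound.** Use rand-$K$ on the uplink and rand-$K_s$ on the downlink. There are two choices.

1) Take $K_s=d$ and $K=\max(1,\lceil\alpha d\rceil)$. A round costs at most $2K$, and $w=dn/(Kc)$. The last part of Theorem 1 gives
$$\text{TotalCom}=\widetilde O\Big(\sqrt\kappa+\frac{dn}c+\frac{d\sqrt{n\kappa}}c+\alpha d\sqrt\kappa\Big).$$
This suffices when $\alpha<1/d$.

2) For $\alpha\ge1/d$, take $K=\max(1,\lfloor\alpha d/\sqrt\kappa\rfloor)$ and $K_s=\lceil K/\alpha\rceil\le d$. A round costs at most $3K$, and $w_s\le\alpha w$. Theorem 1 gives
$$\text{TotalCom}=\widetilde O\Big(\sqrt\kappa+\frac{dn}c+\frac{d\sqrt{n\kappa}}c+\frac{(\alpha n)^{3/4}d\sqrt\kappa}c\Big).$$

The better of the two choices proves the claim.

**Lower bound.** We distinguish three cases.

1) Suppose $\omega,\omega_s\ge1$, and put $\omega'=\min(\omega,\omega_s)$. Since $\mathcal G_{\omega'}\in\mathbb U(\omega_s)$, Theorem 2 applies with $\omega'$ in place of $\omega_s$. By (1), a round costs at least
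$$\frac d2\max\Big(\frac1\omega,\frac\alpha{\omega'}\Big)\ge\frac d2\,\omega^{-1/4}\Big(\frac\alpha{\omega'}\Big)^{3/4}.$$
Multiplying by the last three terms of (2) gives $\Omega(d\mathcal K)$.

2) Suppose $\omega_s<1\le\omega$. A round costs at least $\frac d2(\omega^{-1}+\alpha)$. Multiplying by the first three terms of (2) gives $\Omega(d\mathcal K)$.

3) Suppose $\omega<1$. A round costs at least $d/2$. The level argument of Section B.5 holds for all $\omega,\omega_s\ge0$. With $m=\lfloor n/4\rfloor$ and $\lambda=1$, it gives $R=\Omega(\sqrt\kappa)$. With $m=\lambda=1$, the expected number of rounds containing a special client is at most $4pR$. Hence $4pR\ge(k_0+1)/2$, so $R=\Omega(n/c+\sqrt{n\kappa}/c)$. Together these give $\Omega(d\mathcal K)$. ∎

Corollaries 4 and 5 follow by comparing the terms of $\mathcal K$.
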